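\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Bivariate\\ Fr\'echet, Gumbel and Chung Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a random pair $(S,T)$ with values in $\{0,\dots,m\}\times\{0,\dots,n\}$, Ding and Seneta obtained bounds of Fr\'echet, Gumbel and Chung type on $P(S\ge s,T\ge t)$ from the binomial moments of orders up to $(k,l)$. They showed that the Chung-type bounds, and at $s=t=1$ the other two, are monotone and either convex or concave in each of $k$ and $l$. We give a short self-contained proof of these results. Differentiating a product of two geometric sums expresses each Chung-type bound as $P(S\ge s,T\ge t)$ plus a non-negative combination of other tail probabilities, and Gumbel's bound is a special case. All the monotonicity, convexity and concavity then come from Pascal's rule. The remaining bounds are instances of Markov's inequality.

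\medskip
\noindent\emph{Keywords:} binomial moments, Bonferroni-type inequalities, Chung's inequality, joint tail probabilities
\end{abstract}

\section{Introduction}

Ding and Seneta (2015) carried three classical inequalities, due to Fr\'echet, Gumbel and Chung, from one counting variable to two. Their model was the univariate account of Hoppe and Seneta (2012). Each inequality is really a family of bounds, indexed by the number of moments used, and each family was analysed by a calculation of its own. This note replaces those calculations by one polynomial identity and one observation about binomial coefficients.

Let $m,n\ge1$, and let $(S,T)$ have any distribution on $\{0,\dots,m\}\times\{0,\dots,n\}$. Its tail probabilities and binomial moments are
\[
P_{(i,j)}=P(S\ge i,\,T\ge j),\qquad S_{i,j}=E\binom Si\binom Tj ,
\]
where $\binom ab=0$ for $b>a\ge0$. In applications $S$ and $T$ count the occurrences in two families of events, and the $S_{i,j}$ are the Bonferroni sums of those families.

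For $1\le k\le m$ and $1\le l\le n$ put
\[
\overline S_{k,l}=\binom mk E\binom{n-T}{l}+\binom nl E\binom{m-S}{k}-E\binom{m-S}{k}\binom{n-T}{l}.
\]
Ding and Seneta's product form of this definition is
\begin{equation}\label{product}
N_{k,l}:=\binom mk\binom nl-\overline S_{k,l}
=E\left[\left\{\binom mk-\binom{m-S}{k}\right\}\left\{\binom nl-\binom{n-T}{l}\right\}\right].
\end{equation}
The bivariate Fr\'echet and Gumbel bounds are
\[
F_{k,l}=\frac{N_{k,l}}{\binom mk\binom nl},\qquad
G_{k,l}=\frac{N_{k,l}}{\binom{m-1}{k-1}\binom{n-1}{l-1}} .
\]
Given thresholds $1\le s\le m$ and $1\le t\le n$, we abbreviate
\[
c_{i,j}=\binom{i-1}{s-1}\binom{j-1}{t-1}.
\]
The Chung-type bound, defined for $s\le k\le m$ and $t\le l\le n$, is
\begin{equation}\label{chung}
A^{(s,t)}_{k,l}=\frac{1}{\binom{m-s}{k-s}\binom{n-t}{l-t}}
\sum_{i=s}^k\sum_{j=t}^l(-1)^{i+j-s-t}\binom{m-i}{k-i}\binom{n-j}{l-j}c_{i,j}S_{i,j}.
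\end{equation}

The following statement collects the main results of Ding and Seneta (2015). Part (a) is their Theorem 4, part (b) is their \S3.3, part (c) is their \S5, and part (d) combines their \S3.4 and \S6.

\begin{theorem}[Ding and Seneta]\label{main}
Let $1\le s,k\le m$ and $1\le t,l\le n$.
\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{type}
1-\frac{\overline S_{k,l}}{\binom{m-s+1}{k}\binom{n-t+1}{l}}
\le P_{(s,t)}\le
\frac{\binom mk\binom nl-\overline S_{k,l}}
{\left\{\binom mk-\binom{m-s}{k}\right\}\left\{\binom nl-\binom{n-t}{l}\right\}},
\end{equation}
the lower bound holding whenever its denominator is non-zero. In particular, $F_{k,l}\le P_{(1,1)}\le G_{k,l}$.
\item[(b)] $F_{k,l}$ is non-decreasing and concave in each of $k$ and $l$.
\item[(c)] For $k\ge s$ and $l\ge t$, the bound $A^{(s,t)}_{k,l}$ is non-increasing and convex in each of $k$ and $l$, and $A^{(s,t)}_{k,l}\ge A^{(s,t)}_{m,n}=P_{(s,t)}$.
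\item[(d)] $G_{k,l}$ is non-increasing and convex in each of $k$ and $l$. Moreover,
\begin{equation}\label{moments}
\overline S_{k,l}=\binom mk\binom nl-\sum_{i=1}^k\sum_{j=1}^l(-1)^{i+j}\binom{m-i}{k-i}\binom{n-j}{l-j}S_{i,j}.
\end{equation}
\end{enumerate}
\end{theorem}

In their \S3.4, Ding and Seneta write Gumbel's bound as a non-negative combination of joint probabilities. We adopt that idea. Our contribution is a direct derivation of such a formula for all thresholds $(s,t)$, namely (\ref{tail}) below, from which (c) and (d) can be read together. The tool is the generating function of tail probabilities, a standard device in one variable (Feller, 1968, \S XI.1).

The whole proof is in \S2.1, \S3 and \S4, and uses no result of the papers cited. In \S2.2 we recover along the way the tail identities and Bonferroni inequalities of Meyer (1969). Earlier proofs are discussed in \S5.

\section{A Basic Identity for Moments and Tail Probabilities}

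\subsection{The Identity}

\begin{lemma}\label{gf}
For $1\le s\le m$ and $1\le t\le n$, as polynomials in $y$ and $z$,
\begin{equation}\label{basic}
\sum_{i=s}^m\sum_{j=t}^n c_{i,j}S_{i,j}\,(y-1)^{i-s}(z-1)^{j-t}
=\sum_{i=s}^m\sum_{j=t}^n c_{i,j}P_{(i,j)}\,y^{i-s}z^{j-t}.
\end{equation}
\end{lemma}

\begin{proof}
By the binomial theorem and the formula for a geometric sum,
\[
\sum_{i=1}^m\binom Si(y-1)^{i-1}=\frac{y^S-1}{y-1}=\sum_{i=1}^m\mathbf 1\{S\ge i\}\,y^{i-1}.
\]
Multiply by the same identity in $T$ and $z$, and take expectations. This gives (\ref{basic}) for $s=t=1$. Now differentiate $s-1$ times in $y$ and $t-1$ times in $z$, and divide by $(s-1)!\,(t-1)!$.
\end{proof}

\subsection{Meyer's Identities and Inequalities}

This subsection is not needed for Theorem \ref{main}. It shows that Theorems 2 and 3 of Ding and Seneta (2015), which go back to Meyer (1969), are also contained in (\ref{basic}).

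The choices $y=z=0$ and $y=z=1$ give the inverse relations
\[
P_{(s,t)}=\sum_{i=s}^m\sum_{j=t}^n(-1)^{i+j-s-t}c_{i,j}S_{i,j},
\qquad
S_{s,t}=\sum_{i=s}^m\sum_{j=t}^n c_{i,j}P_{(i,j)}.
\]
Next put $y=z=1-w$, divide by $1-w$, and compare coefficients of $w^r$, where $r\ge0$. With $s\le i\le m$ and $t\le j\le n$ in both sums,
\[
\sum_{i+j\le s+t+r}(-1)^{i+j-s-t}c_{i,j}S_{i,j}
=P_{(s,t)}+(-1)^r\sum_{(i,j)\ne(s,t)}\binom{i+j-s-t-1}{r}c_{i,j}P_{(i,j)}.
\]
So the left side bounds $P_{(s,t)}$ from above when $r$ is even and from below when $r$ is odd. These are the bivariate Bonferroni inequalities. A zero threshold places no condition on its variable, and is handled by leaving that variable's factor out of the proof of Lemma \ref{gf}.

\section{The Inequalities of Fr\'echet and Gumbel Type}

\subsection{A Ratio of Binomial Coefficients}

For integers $0\le a,b\le M$ define
\begin{equation}\label{h}
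h_M(a,b)=\frac{\binom{M-a}{b}}{\binom Mb}=\frac{\binom{M-b}{a}}{\binom Ma}.
\end{equation}
The two ratios agree because each is the probability that an $a$-subset and a $b$-subset of an $M$-set, chosen uniformly and independently, are disjoint. Thus $0\le h_M\le1$, $h_M(a,0)=1$, and $h_M(M,b)=0$ for $b\ge1$.

\begin{lemma}\label{shape}
$h_M(a,b)$ is non-increasing and convex in each of $a$ and $b$.
\end{lemma}

\begin{proof}
By symmetry it suffices to vary $a$, and we may suppose $b\ge1$. For $a<M$, Pascal's rule gives
\[
\binom{M-a}{b}-\binom{M-a-1}{b}=\binom{M-a-1}{b-1},
\]
which is non-negative and non-increasing in $a$.
\end{proof}

\subsection{The Two Bounds, Monotonicity and Concavity}

\begin{proof}[Proof of Theorem \ref{main}(a) and (b)]
By (\ref{product}) and (\ref{h}), $F_{k,l}=EZ$, where
\[
Z=\{1-h_m(k,S)\}\{1-h_n(l,T)\}\in[0,1].
\]
By Lemma \ref{shape}, $Z$ is non-decreasing and concave in each of $k$ and $l$. This proves (b).

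If $S\ge s$ and $T\ge t$, then $Z\ge\{1-h_m(k,s)\}\{1-h_n(l,t)\}>0$. Markov's inequality for $Z$ is the upper bound in (\ref{type}).

Put $\alpha=h_m(k,s-1)$ and $\beta=h_n(l,t-1)$. If $S<s$ or $T<t$, then
\[
1-Z\ge\max\{h_m(k,S),\,h_n(l,T)\}\ge\min(\alpha,\beta).
\]
Markov's inequality for $1-Z$ therefore gives
\begin{equation}\label{min}
\min(\alpha,\beta)\,(1-P_{(s,t)})\le 1-F_{k,l}=\frac{\overline S_{k,l}}{\binom mk\binom nl}.
\end{equation}
Since $\min(\alpha,\beta)\ge\alpha\beta=\binom{m-s+1}{k}\binom{n-t+1}{l}\big/\big\{\binom mk\binom nl\big\}$, the lower bound follows.
\end{proof}

\section{Monotonicity and Convexity of the Chung and Gumbel Bounds}

\begin{proof}[Proof of Theorem \ref{main}(c)]
In (\ref{basic}) put $y=1/(1+p)$ and $z=1/(1+q)$, and clear denominators by multiplying by $(1+p)^{m-s}(1+q)^{n-t}$. The effect on the first variable is
\[
(y-1)^{i-s}\ \longmapsto\ (-p)^{i-s}(1+p)^{m-i},
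\qquad
y^{i-s}\ \longmapsto\ (1+p)^{m-i}.
\]
The coefficient of $p^{k-s}$ in the first polynomial is $(-1)^{i-s}\binom{m-i}{k-i}$, or zero if $i>k$. In the second it is $\binom{m-i}{k-s}=\binom{m-s}{k-s}h_{m-s}(k-s,i-s)$. The other variable behaves in the same way. Comparing coefficients of $p^{k-s}q^{l-t}$ and using the definition (\ref{chung}), we get
\begin{equation}\label{tail}
A^{(s,t)}_{k,l}=\sum_{i=s}^m\sum_{j=t}^n h_{m-s}(k-s,i-s)\,h_{n-t}(l-t,j-t)\,c_{i,j}P_{(i,j)}.
\end{equation}
The term $(i,j)=(s,t)$ equals $P_{(s,t)}$. Every other term is non-negative, vanishes at $(k,l)=(m,n)$, and is non-increasing and convex in each of $k$ and $l$ by Lemma \ref{shape}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(d)]
Pascal's rule telescopes to $\binom mk-\binom{m-S}{k}=\sum_{i=1}^S\binom{m-i}{k-1}$, and likewise for $T$. Hence (\ref{product}) reads
\[
N_{k,l}=\sum_{i=1}^m\sum_{j=1}^n\binom{m-i}{k-1}\binom{n-j}{l-1}P_{(i,j)}.
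\]
Dividing by $\binom{m-1}{k-1}\binom{n-1}{l-1}$ gives the right side of (\ref{tail}) at $s=t=1$. So $G_{k,l}=A^{(1,1)}_{k,l}$. Monotonicity and convexity now follow from (c), and (\ref{moments}) follows from (\ref{chung}).
\end{proof}

\section{Comparison}

\subsection{Earlier Proofs}

The only earlier proof of Theorem \ref{main} known to us is that of Ding and Seneta (2015). It differs from the one above as follows.

\begin{itemize}
\item For the lower bound in (a), they divide the range of $(S,T)$ into four rectangles and estimate the four sums in several stages. Our argument is pointwise too, but makes one estimate on the complementary event. For the upper bound our argument is theirs, phrased as Markov's inequality.
\item For (b), they compute and compare successive differences of factorial quotients. The symmetry in (\ref{h}) moves $k$ out of the denominator, after which Pascal's rule suffices.
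\item For (c), they derive the recurrence
\[
A^{(s,t)}_{k,l}-A^{(s,t)}_{k+1,l}=\frac{s}{m-s}A^{(s+1,t)}_{k+1,l}.
\]
They also need the alternating sum on its right to be non-negative, and they identify $A^{(s,t)}_{m,n}$ through their Theorems 1 and 2, the inversion formulas for point and tail probabilities. Formula (\ref{tail}) replaces all three steps.
\item For (d), they pass to $(m-S,n-T)$, derive the case $s=t=1$ of (\ref{tail}) for that pair from their Theorem 2, and compute first and second differences again. The expansion (\ref{moments}) rests on a further identity, proved by induction. Here both conclusions come from $G_{k,l}=A^{(1,1)}_{k,l}$.
\end{itemize}

One could also obtain (b), (c) and the first assertion of (d) by quoting the univariate results at each sample point and multiplying, as the product forms of Ding and Seneta suggest. That leaves the calculations inside the quoted results. The proof above includes the univariate case, on taking $n=1$ and $T\equiv1$.

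The univariate form of (c) belongs to Chung (1941, 1943). As we recall it, the second of these papers credits the univariate recurrence to P.~L.~Hsu. For the treatment in Hoppe and Seneta (2012) we rely on the account given by Ding and Seneta, and we claim no priority for the one-variable form of (\ref{tail}). Nor is Lemma \ref{gf} new in content: it is the generating-function form of Meyer's inverse relations. Proving Bonferroni inequalities by exhibiting the remainder, as in \S2.2, is also an established method; see Adler, Karp and Ross (2025) for a recent univariate example.

\subsection{The Constant in the Lower Bound}

Inequality (\ref{min}) has $\min(\alpha,\beta)$ where (\ref{type}) has $\alpha\beta$. No larger constant is valid in (\ref{min}) for all distributions. Indeed, the point masses at $(s-1,n)$ and $(m,t-1)$ both have $P_{(s,t)}=0$, and they have $1-F_{k,l}=\alpha$ and $1-F_{k,l}=\beta$ respectively.

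The resulting lower bound on $P_{(s,t)}$ is strictly better than that of (\ref{type}) when $s,t\ge2$, $\alpha\beta>0$ and $\overline S_{k,l}>0$, since then $0<\alpha,\beta<1$. For example, take $m=n=3$, $s=t=2$ and $k=l=1$, with mass $1/2$ at each of $(1,3)$ and $(3,3)$. Then $\alpha=\beta=F_{1,1}=2/3$. The lower bound in (\ref{type}) is $1/4$, while (\ref{min}) gives the true value $1/2$.

\section{Conclusion}

Written in moments, the Chung and Gumbel bounds are alternating sums. Written in tail probabilities, they have non-negative coefficients built from the ratio $h_M$, which also governs Fr\'echet's bound. Lemma \ref{gf} makes the passage from the first form to the second, and Lemma \ref{shape} then accounts for the monotonicity and the convexity or concavity of all three families.

\end{document}
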